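\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}[2]{d_{\mathrm{TV}}\left(#1,#2\right)}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}\left(#1\parallel #2\right)}
\newcommand{\PFD}{P_{\mathrm{FD}}}
\newcommand{\mixx}{T^{\mathrm{GD}}_{\textnormal{mix-}x}}
\newcommand{\mixtl}{T^{\mathrm{tilted}}_{\mathrm{mix}}}
\newcommand{\mixfd}{T^{\mathrm{FD}}_{\mathrm{mix}}}

\title{Comparing Glauber Dynamics and Field Dynamics\\ via Classical Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
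\maketitle

\begin{abstract}
Feng and Yang bounded the mixing time of Glauber dynamics on an entropically independent monotone system in terms of the mixing times of its tilted distributions. We give a short, self-contained proof of their theorem and of the comparison with field dynamics behind it. The proof covers both extremal starting states at once, and it replaces the factor $\exp(\int 4\alpha)$ in their bound by $\exp(\int\alpha)$.

The idea is to treat the random pins of the field dynamics as variables of their own. Spins and pins together form a binary monotone system, and in that system the comparison is a case of the Peres--Winkler censoring inequality.
\end{abstract}

\section{Introduction}

The \emph{Glauber dynamics} is the standard local Markov chain for sampling from a distribution $\mu$ over $\{0,1\}^V$. Write $n=|V|$ and let $\Omega$ be the support of $\mu$. From a state $X\in\Omega$, one step does the following:
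\begin{itemize}
\item choose $v\in V$ uniformly;
\item \emph{update} $v$, that is, redraw $X_v$ from its conditional law $\mu_v^{X_{V\setminus\{v\}}}$ given the other coordinates.
\end{itemize}
We denote the transition matrix by $P_\mu$, and the mixing time from $x\in\Omega$ by
\[
\mixx(\mu,\eps)=\min\left\{t\in\mathbb{Z}_{\ge0} : \TV{P_\mu^t(x,\cdot)}{\mu}\le\eps\right\}.
\]

This paper concerns monotone systems. We order configurations coordinatewise and use ``increasing'' in the weak sense. A full or partial configuration is \emph{feasible} if it has positive probability.

\begin{definition}[Monotone systems]
We call $\mu$ a monotone system if, for each $v\in V$, the map $\sigma\mapsto\mu_v^\sigma(1)$ is increasing on the feasible $\sigma\in\{0,1\}^{V\setminus\{v\}}$. An \emph{extremal state} of $\mu$ is a feasible element of $\{\zero_V,\one_V\}$.
\end{definition}

Peres and Winkler~\cite{PW13} showed that, for a monotone system started from an extremal state, deleting updates cannot bring the chain closer to equilibrium. Their \emph{censoring inequality} requires the deleted updates to be chosen without looking at the configuration. The \emph{field dynamics}~\cite{CFYZ21} seems to fall outside this setting: it freezes a set of variables that depends on the current state, and it updates the rest according to a tilted law. Feng and Yang~\cite{FY26} dealt with both difficulties by a new comparison argument on a three-spin space, using the ordering of Markov chains due to Fill and Kahn~\cite{FK13}.

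In this paper, we show that the classical censoring inequality suffices if it is applied to a system with $2n$ binary variables.

\subsection{General and technical results}

\paragraph{Mixing under entropic independence}
For $\theta>0$, the \emph{tilted distribution} is $(\theta*\mu)(\sigma)\propto\mu(\sigma)\theta^{\|\sigma\|_1}$. Call $\Lambda\subseteq V$ feasible if $\one_\Lambda$ is feasible. For such $\Lambda$, write
\[
\mu_{\theta,\Lambda}=(\theta*\mu)^{\one_\Lambda}
\]
for $\theta*\mu$ conditioned to equal $1$ on $\Lambda$. This is again a distribution over $\{0,1\}^V$, so its Glauber dynamics chooses from all of $V$. Let $\mixtl(\mu,\theta,\eps)$ be the maximum of $\mixx(\mu_{\theta,\Lambda},\eps)$ over all feasible $\Lambda$ and all $x$ in the support of $\mu_{\theta,\Lambda}$.

\begin{definition}[Entropic independence~\cite{AJKPV22}]
We call $\mu$ $\alpha$-entropically independent if every distribution $\nu$ on the support of $\mu$ satisfies
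$\sum_{v\in V}\KL{\nu_v}{\mu_v}\le\alpha\,\KL{\nu}{\mu}$. Here $\nu_v$ and $\mu_v$ are the marginals at $v$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mu$ be a monotone system with an extremal state $x$, let $\theta,\eps\in(0,1)$, and let $\alpha:[0,-\log\theta]\to\mathbb{R}_{>0}$ be integrable. Assume that
\begin{equation}\label{eq:EI}
\mu_{e^{-t},\Lambda}\text{ is $\alpha(t)$-entropically independent for all $t\in[0,-\log\theta]$ and all feasible $\Lambda$.}
\end{equation}
Then
\[
\mixx(\mu,\eps)\le T\cdot\mixtl\left(\mu,\theta,\frac{\eps}{2T}\right)
\]
for every integer
\begin{equation}\label{eq:T}
T\ge\exp\left(\int_0^{-\log\theta}\alpha(t)\,dt\right)\cdot\log\frac{2+2\log(1/\mu(x))}{\eps^2}.
\end{equation}
\end{theorem}

This contains the main theorem of Feng and Yang~\cite[Thm.~1.7]{FY26}, which takes $x=\one_V$, $\eps\le1/2$ and
\[
T=O\left(\exp\left(\int_0^{-\log\theta}4\alpha(t)\,dt\right)\cdot L\right),\qquad L=\log\log\frac1{\mu_{\min}}+\log\frac1\eps,
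\]
where $\mu_{\min}=\min_{\sigma\in\Omega}\mu(\sigma)$. Indeed, a point mass has mixing time zero. For any other $\mu$ we have $\mu_{\min}\le1/2$, so $L>0.3$, and the last factor in~\eqref{eq:T} is at most $2L+2=O(L)$.

Theorem~\ref{thm:main} also contains their version for either extremal state~\cite[Cor.~8.2]{FY26}. Their bounds for the random cluster and bipartite hardcore models follow from these statements together with model-specific estimates, which we do not revisit.

\paragraph{Comparison with the field dynamics}
Given $\sigma\in\Omega$, \emph{pin} each $v$ with $\sigma_v=1$ independently with probability $1-\theta$. The set of pinned variables equals $\Lambda$ with probability
\begin{equation}\label{eq:down}
D_\theta(\sigma,\Lambda)=(\theta^{-1}-1)^{|\Lambda|}\,\theta^{\|\sigma\|_1}\,\one[\sigma_\Lambda=\one_\Lambda].
\end{equation}
By Bayes' rule,
\begin{equation}\label{eq:bayes}
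\text{if $X\sim\mu$ and $\Lambda\sim D_\theta(X,\cdot)$, then the law of $X$ given $\Lambda$ is $\mu_{\theta,\Lambda}$.}
\end{equation}

\begin{definition}[Field dynamics~\cite{CFYZ21}]
From $X\in\Omega$, the field dynamics $\PFD$ with parameter $\theta\in(0,1)$ draws $\Lambda\sim D_\theta(X,\cdot)$ and then moves to a sample of $\mu_{\theta,\Lambda}$.
\end{definition}

By~\eqref{eq:bayes}, $\mu$ is stationary for $\PFD$. Let $\mixfd(\mu,\theta,\eps)$ be its mixing time from the worst starting state.

\begin{theorem}\label{thm:FD}
Let $\mu$ be a monotone system with an extremal state $x$, and let $\theta,\eps\in(0,1)$. If an integer $k\ge1$ satisfies $\TV{\PFD^k(x,\cdot)}{\mu}\le\eps/2$, then
\[
\mixx(\mu,\eps)\le k\cdot\mixtl\left(\mu,\theta,\frac{\eps}{2k}\right).
\]
\end{theorem}

Taking $k=\mixfd(\mu,\theta,\eps/2)$, which is positive unless $\mu$ is a point mass, gives~\cite[Thm.~1.9]{FY26}.

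Our proof of Theorem~\ref{thm:FD} borrows two objects from~\cite{FY26}: the chain that simulates the field dynamics, and the joint law of spins and pins. (Chen and Feng~\cite{CF25} had earlier combined a simulation of a down-up walk with censoring.) Feng and Yang encode a spin and its pin as one variable with values $0,1,\star$. The new step here is to make them two variables. Every move of the simulation is then an ordinary update, and a Glauber step is a limit of ordinary updates. The device of reaching a block update as a limit of single-site updates appears in~\cite[proof of Thm.~3.4]{PW13}.

As a result, we do not need the Fill--Kahn ordering, the lifted and modified Glauber chains, the reversibility and monotonicity checks for three kernels, or the single-site comparison between two update rules~\cite[Secs.~3--7]{FY26}.

To pass from Theorem~\ref{thm:FD} to Theorem~\ref{thm:main}, Feng and Yang invoke the negative-field localization analysis of~\cite{CE22,CLY23}. We prove the required estimate directly. The only outside facts used in this paper are the chain rule, the data processing inequality and Pinsker's inequality for KL-divergence.

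\section{Preliminaries: The censoring inequality}\label{sec:censor}

A \emph{schedule} is a finite sequence of variables, and running it means updating these variables in order. A random schedule is always independent of the randomness used in the updates. We include the argument of Peres and Winkler to keep the paper self-contained.

\begin{lemma}[{\cite[Thm.~1.1]{PW13}}]\label{lem:censor}
Let $\pi$ be a monotone system over $\{0,1\}^W$ with an extremal state $z$. Let $w$ be a random schedule and $w'$ a subsequence of $w$. Let $\rho$ and $\rho'$ be the laws obtained by running $w$ and $w'$ from $z$. Then $\TV{\rho}{\pi}\le\TV{\rho'}{\pi}$.
\end{lemma}

\begin{proof}
Exchanging $0$ and $1$ preserves monotonicity, so assume $z=\one_W$. For functions on the support of $\pi$, put $\langle f,g\rangle=\E_\pi[fg]$ and $K_uf=\E_\pi[f\mid Z_{W\setminus\{u\}}]$, where $Z\sim\pi$. Since $K_u$ is self-adjoint, an update at $u$ turns a density $f$ with respect to $\pi$ into $K_uf$. For increasing $f$ and $g$:
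\begin{enumerate}
\item[(a)] $K_uf$ is increasing, because updates from two comparable states can be coupled to keep their order.
\item[(b)] $\langle f,g\rangle-\langle K_uf,g\rangle=\E_\pi[\mathrm{Cov}(f,g\mid Z_{W\setminus\{u\}})]\ge0$, because two increasing functions of one bit have nonnegative covariance.
\end{enumerate}

Fix $w$ and $w'$, go through the entries of $w$, and let $f$ and $f'$ be the current densities of the two runs. We claim that $f$ is always increasing, and that $\langle f,g\rangle\le\langle f',g\rangle$ for all increasing $g$. Both hold at the start, and the first persists by (a). If the next entry $u$ is kept in $w'$, then (a) gives
\[
\langle K_uf,g\rangle=\langle f,K_ug\rangle\le\langle f',K_ug\rangle=\langle K_uf',g\rangle.
\]
If it is deleted, then (b) gives $\langle K_uf,g\rangle\le\langle f,g\rangle\le\langle f',g\rangle$. This proves the claim.

Both properties survive averaging over $w$ and $w'$. Hence the set $A=\{\rho>\pi\}$ has an increasing indicator, and $\TV{\rho}{\pi}=\rho(A)-\pi(A)\le\rho'(A)-\pi(A)\le\TV{\rho'}{\pi}$.
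\end{proof}

\section{Proof outline of the technical result}

As in~\cite[Sec.~3.1]{FY26}, replace the exact sample in a step of the field dynamics by $\ell$ steps of Glauber dynamics on $\mu_{\theta,\Lambda}$. This gives a transition matrix on $\Omega$,
\[
Q_\ell(\sigma,\cdot)=\sum_{\Lambda:\,\sigma_\Lambda=\one_\Lambda}D_\theta(\sigma,\Lambda)\,P^{\ell}_{\mu_{\theta,\Lambda}}(\sigma,\cdot).
\]
The task is to reprove the following comparison, which is the case of~\cite[Lem.~3.2]{FY26} that the theorem needs.

\begin{lemma}\label{lem:compare}
Let $\mu$ be a monotone system with an extremal state $x$. For all integers $k,\ell\ge0$,
\[
\TV{P_\mu^{k\ell}(x,\cdot)}{\mu}\le\TV{Q_\ell^k(x,\cdot)}{\mu}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:FD} assuming Lemma~\ref{lem:compare}]
Let $\ell=\mixtl(\mu,\theta,\frac{\eps}{2k})$, which we may assume is finite. Distance to stationarity never increases with time, so $\TV{Q_\ell(\sigma,\cdot)}{\PFD(\sigma,\cdot)}\le\frac{\eps}{2k}$ for every $\sigma\in\Omega$. Coupling the two chains one step at a time gives
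\[
\TV{Q_\ell^k(x,\cdot)}{\mu}\le k\cdot\frac{\eps}{2k}+\TV{\PFD^k(x,\cdot)}{\mu}\le\eps.
\]
By Lemma~\ref{lem:compare}, $\mixx(\mu,\eps)\le k\ell$.
\end{proof}

The reason for Lemma~\ref{lem:compare} is as follows. The chain $Q_\ell$ redraws the pins once for every $\ell$ spin updates. Suppose that, each time a variable $v$ is chosen, we instead alternate many times between redrawing the pins and updating $v$. The pins then average out, and $X_v$ receives a Glauber update for $\mu$. We have only added updates, so the censoring inequality applies.

\paragraph{Paper organization}
Section~\ref{sec:compare} carries out this argument. Section~\ref{sec:entropy} proves the entropy estimate and deduces Theorem~\ref{thm:main}.

\section{Proof of the comparison lemma}\label{sec:compare}

\subsection{Spins and pins form a monotone system}

Draw $X\sim\mu$ and $\Lambda\sim D_\theta(X,\cdot)$, and let $Y\in\{0,1\}^V$ be the indicator vector of $\Lambda$. Let $\pi$ be the law of $(X,Y)$. We regard $\pi$ as a distribution on $2n$ binary variables: the \emph{spins} $X_v$ and the \emph{pins} $Y_v$.

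Given $X$, the pins are independent, and $Y_v=1$ with probability $(1-\theta)X_v$. Hence the updates of $\pi$ are as follows, where $p=\mu_v^{X_{V\setminus\{v\}}}(1)$.
\begin{itemize}
\item An update of the pin $Y_v$ sets it to $1$ with probability $(1-\theta)X_v$.
\item An update of the spin $X_v$ sets it to $1$ with probability $1$ if $Y_v=1$, and with probability
\[
q=\frac{\theta p}{1-p+\theta p}\qquad\text{if }Y_v=0.
\]
\end{itemize}
Here $q\le1$ is increasing in $p$, and $p$ is increasing in $X_{V\setminus\{v\}}$ because $\mu$ is monotone. So both probabilities are increasing in the remaining variables, and $\pi$ is a monotone system. If $x$ is an extremal state of $\mu$, then $\pi(x,x)=\mu(x)(1-\theta)^{\|x\|_1}>0$, so $(x,x)$ is an extremal state of $\pi$.

\subsection{Two schedules}

In a schedule for $\pi$, let $v$ stand for the spin $X_v$, and let $R$ stand for the list of all $n$ pins. Running $R$ leaves $X$ unchanged and draws a fresh pinned set from $D_\theta(X,\cdot)$, whatever the old pins were.

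\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The two sides agree if $k\ell=0$, so assume $k,\ell\ge1$. Let $v_1,\dots,v_{k\ell}$ be independent and uniform in $V$. For an integer $m\ge1$, consider the schedules
\begin{align*}
w&=(R\,v_1)^m\,(R\,v_2)^m\cdots(R\,v_{k\ell})^m\,R,\\
w'&=(R\,v_1\cdots v_\ell)\,(R\,v_{\ell+1}\cdots v_{2\ell})\cdots(R\,v_{(k-1)\ell+1}\cdots v_{k\ell})\,R,
\end{align*}
where the exponent denotes repetition. Then $w'$ is a subsequence of $w$. Let $\rho$ and $\rho'$ be the laws obtained by running $w$ and $w'$ from $(x,x)$.

\emph{The short schedule runs $Q_\ell$.} Between two consecutive copies of $R$ the pinned set $\Lambda$ is fixed. By~\eqref{eq:bayes}, the $\ell$ spin updates in between are steps of Glauber dynamics on $\mu_{\theta,\Lambda}$. Thus $X$ has law $Q_\ell^k(x,\cdot)$ under $\rho'$. Because of the final $R$, the law of $Y$ given $X$ is the same under $\rho'$ as under $\pi$. Therefore
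\begin{equation}\label{eq:short}
\TV{\rho'}{\pi}=\TV{Q_\ell^k(x,\cdot)}{\mu}.
\end{equation}

\emph{The long schedule approaches $P_\mu$.} The block $R\,v$ changes no spin other than $X_v$. Put $c=\theta/(1-p+\theta p)\in[\theta,1]$. Whatever the old pins were, the block moves $X_v$
\[
\text{from $0$ to $1$ with probability } q=cp,\qquad
\text{from $1$ to $0$ with probability } \theta(1-q)=c(1-p).
\]
So it acts on $X$ as a Glauber update of $\mu$ at $v$ with probability $c$, and as the identity otherwise. Neither $p$ nor $c$ depends on $X_v$. Hence $(R\,v)^m$ acts on $X$ as such a Glauber update, except with probability $(1-c)^m\le(1-\theta)^m$. By a union bound, the law of $X$ under $\rho$ is within total variation distance $k\ell(1-\theta)^m$ of $P_\mu^{k\ell}(x,\cdot)$. Projecting to $X$ cannot increase total variation distance, so
\begin{equation}\label{eq:long}
\TV{P_\mu^{k\ell}(x,\cdot)}{\mu}\le\TV{\rho}{\pi}+k\ell(1-\theta)^m.
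\end{equation}

Lemma~\ref{lem:censor} gives $\TV{\rho}{\pi}\le\TV{\rho'}{\pi}$. Combine this with~\eqref{eq:short} and~\eqref{eq:long}, and let $m\to\infty$.
\end{proof}

\section{Proof of the general result}\label{sec:entropy}

It remains to show that the field dynamics contracts relative entropy. With $4\alpha$ in place of $\alpha$, the next lemma comes from Chen and Eldan~\cite[Prop.~41]{CE22}; see also~\cite[Sec.~9]{CLY23} and~\cite[App.~C]{FY26}. We keep their plan of revealing the pins gradually, in the information-theoretic form of~\cite{EM22,CCYZ25}. We avoid computing the rate at which entropy is lost by bounding it with data processing: learning which variables of a set $S$ become pinned reveals no more than reading all of $X_S$.

\begin{lemma}\label{lem:entropy}
Assume~\eqref{eq:EI}, and put $\kappa=\exp\bigl(-\int_0^{-\log\theta}\alpha(t)\,dt\bigr)$. Every distribution $\nu$ on $\Omega$ satisfies
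\[
\KL{\nu\PFD}{\mu}\le(1-\kappa)\,\KL{\nu}{\mu}.
\]
\end{lemma}

\begin{proof}
Give the variables independent rate-one Poisson clocks, independent of a random configuration $X$. Let $\Lambda_t$ be the set of $v$ with $X_v=1$ whose clock has rung by time $t$. Then $\Lambda_t\sim D_{e^{-t}}(X,\cdot)$.

We compare the two cases $X\sim\nu$ and $X\sim\mu$. For an observation $O$, let $I(O)$ be the KL-divergence of its law in the first case from its law in the second. Let $\nu^t$ and $\mu^t$ be the laws of $X$ given $\Lambda_t$ in the two cases. By~\eqref{eq:bayes}, $\mu^t=\mu_{e^{-t},\Lambda_t}$. Expectations below are taken with $X\sim\nu$. Since $I(X,\Lambda_t)=I(X)$, the chain rule gives
\[
r(t):=I(X)-I(\Lambda_t)=\E\,\KL{\nu^t}{\mu^t}.
\]
The function $r$ is smooth on $[0,\infty)$. Indeed, $I(\Lambda_t)$ is a finite sum over the sets $\Lambda$ feasible for $\nu$. In each term the factor $(e^t-1)^{|\Lambda|}$ from~\eqref{eq:down} cancels inside the logarithm, leaving a ratio of positive smooth functions.

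Fix $0\le t<-\log\theta$ and $h>0$, and let $S$ be the set of variables whose clocks ring during $(t,t+h]$. Then $S$ is independent of $(X,\Lambda_t)$, and $\Lambda_{t+h}$ is a function of $(\Lambda_t,S,X_S)$. Data processing and the chain rule give
\[
r(t)-r(t+h)\le I(\Lambda_t,S,X_S)-I(\Lambda_t)=\E\,\KL{\nu^t_S}{\mu^t_S},
\]
where the subscript denotes the marginal on $S$. The case $S=\varnothing$ contributes nothing. Each singleton has probability at most $h$, so by~\eqref{eq:EI} the singletons contribute at most $h\alpha(t)r(t)$. The event $|S|\ge2$ has probability at most $n^2h^2$, so by data processing it contributes at most $n^2h^2r(t)$.

Dividing by $h$ and letting $h\downarrow0$ yields $r'(t)\ge-\alpha(t)r(t)$. Thus the absolutely continuous function $r(t)\exp(\int_0^t\alpha)$ is increasing, and $r(-\log\theta)\ge\kappa\,r(0)=\kappa\,I(X)$. In other words,
\[
\KL{\nu D_\theta}{\mu D_\theta}\le(1-\kappa)\,\KL{\nu}{\mu}.
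\]
The kernel $\Lambda\mapsto\mu_{\theta,\Lambda}$ sends $\nu D_\theta$ to $\nu\PFD$ and $\mu D_\theta$ to $\mu$. The lemma follows by data processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The point mass at $x$ has divergence $\log(1/\mu(x))$ from $\mu$. By Pinsker's inequality, Lemma~\ref{lem:entropy} and~\eqref{eq:T},
\[
\TV{\PFD^T(x,\cdot)}{\mu}\le\sqrt{\frac12\,e^{-\kappa T}\log\frac1{\mu(x)}}\le\frac\eps2.
\]
Apply Theorem~\ref{thm:FD} with $k=T$.
\end{proof}

\end{document}
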